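# Forecasting Causal Effects without the Markov Property: Minimax Rates under Temporal Transportability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The g-formula forecasts a causal effect when the law of the effect modifiers, given their recent history, is constant over time. This assumption, temporal transportability, is weaker than the Markov property, and we determine what the difference costs. Suppose that $N$ units are followed for $T\ge N$ periods, the modifier has $q$ levels, $L$ lags are used, and the effect is wanted at time $rT$. For fixed $q$ and $L$ and $T\ge q^L$, the minimax mean squared error has order $\min\{1,r^{2\nu-1}/N\}$, where $\nu$ is the number of necklaces of length $L$ on $q$ symbols. Under the Markov property it is at most of order $r^{\nu}/N$. The g-formula with pooled transition frequencies can be inconsistent even at $r=2$, whereas a version calibrated to cross-sections attains the optimal rate. With one lag, we obtain the rate without the restriction $T\ge N$.

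## 1. Introduction

### 1.1 Background

Policies are evaluated on past data and then adopted at later dates, when the conditions that modify their effects have changed. Forastiere, Li and Baccini (2024) give assumptions under which the later effect is identified. They treat the date of observation as a random variable, and require it to be independent of the current modifiers given a fixed window of lags. The resulting transition law is then iterated, as in the g-formula of Robins (1986). Other approaches use separable temporal effects (Parikh et al., 2026) or low-rank panels (Deb et al., 2025; Shen, 2026).

This assumption resembles a time-homogeneous Markov model, but it only says that one conditional distribution is constant. The future may still depend on the distant past or on persistent latent traits of a unit. We ask how far ahead one can forecast from the assumption as stated.

### 1.2 Objectives

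Several earlier results bear on this question. Datta and Satten (2001) showed that products of estimated transition matrices remain valid for state occupation probabilities in non-Markov models. Kallus and Uehara (2020) compared efficiency bounds for policy evaluation with and without the Markov property. Both concern the observed horizon. For Markov chains with $m$ states, Li et al. (2021) showed that quadrupling a horizon of at least $m$ steps multiplies reaching probabilities by at most $\exp\{O(m\log m)\}$. Zhang et al. (2022) and Norris et al. (2017) prove related inequalities. To our knowledge, the risk of extrapolation under temporal transportability alone has not been studied.

We find its exact order in long panels, for every number of levels and lags, and give an estimator that attains it. Fitting a transition matrix to cross-sections is an old idea (Lee et al., 1970). Our least favourable populations are related to the mover–stayer model (Blumen et al., 1955), and they use the cycle-joining device for shift registers (Golomb, 1967). The contribution here is the matching upper and lower bounds.

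Section 2 sets the notation and Section 3 gives an example. Sections 4 and 5 contain the upper and lower bounds. Section 6 describes their limitations and Section 7 concludes. Proofs are in the Appendix.

## 2. Notation and Set Up

We work within one stratum of baseline covariates, with $N$ independent and identically distributed units, and usually omit the unit index. At time $t$ a unit has a modifier $X_t$ with $q\ge2$ levels, a binary treatment $Z_t$, and potential outcomes $Y_t(0),Y_t(1)\in[0,1]$. Treatment does not affect the modifier; Remark 1 relaxes this.

The *history* $\overline X_t=(X_{t-L+1},\dots,X_t)$ lies in a set $\mathcal X$ of $m=q^L$ words. We observe $(\overline X_t,Z_t,Y_t)$ for $t=0,\dots,T$, where $T\ge m$. The target date is $H=T+F$ with $F\ge1$, and
$$r=H/T.$$

A transition from $x=(x_1,\dots,x_L)$ is *admissible* if it leads to a word beginning with $x_2,\dots,x_L$. These transitions form the de Bruijn graph. One of them is the rotation $x^+=(x_2,\dots,x_L,x_1)$. The orbits of rotation are called *necklaces*, and their number is
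$$\nu=\frac1L\sum_{d\mid L}\varphi(d)\,q^{L/d}\ \ge 2,$$
where $\varphi$ is Euler's function.

Let $\mu_t$ be the law of $\overline X_t$, written as a row vector. Let $\hat\mu_t$ be its empirical version, and put $\bar\mu=T^{-1}\sum_{t<T}\mu_t$. We write $e_x$ for the indicator column of $x$ and $\|\cdot\|$ for the $\ell_1$ norm. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $q$, $L$ and the constant $\eta$ of Assumption 1.

A *flow* is a sequence $J_0,\dots,J_{T-1}$ of probability laws on admissible pairs, such that the second marginal of $J_t$ is the first marginal of $J_{t+1}$. Normalizing the rows gives a time-inhomogeneous Markov chain with these consecutive pair laws. We call it the *chain of the flow*.

## 3. A Motivating Example: A Rare Group of Frequent Movers

Let $X_t\in\{0,1\}$ indicate high transmission in an area, with $X_0=0$. Let $Y_t(1)=X_t$ and $Y_t(0)=0$, so that a restriction matters only when transmission is high. Suppose that an area in either state switches on each day with probability $1/T$. The effect at time $t$ is then
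$$p_t=\tfrac12\{1-(1-2/T)^t\}.$$
Let $J_t$ be the corresponding law of $(X_t,X_{t+1})$.

An *ordinary* area follows $X_t=\mathbb I(U\le p_t)$, with $U$ uniform on $(0,1)$, and so switches at most once. Its pair law $\tilde J_t$ puts masses $1-p_{t+1}$, $(1-2p_t)/T$ and $p_t$ on $00$, $01$ and $11$. Hence $(1-1/T)\tilde J_t\le J_t$, and $T\{J_t-(1-1/T)\tilde J_t\}$ is a flow.

Let a fraction $1/T$ of areas follow the chain of this flow, and let the rest be ordinary. The population then has pair laws exactly $J_t$. Continue it after time $T$ as a Markov chain with the stated switching probability. Its transition probabilities are constant over time.

Now let $N\to\infty$ with $N/T\to0$. With probability tending to one, every sampled area is ordinary. The pooled frequency of $1\to0$ transitions is then zero, and $T$ times the pooled frequency of $0\to1$ transitions converges to
$$\lambda=\frac{(1-e^{-2})/2}{\int_0^1(1+e^{-2s})/2\,ds}\approx0.604 .$$
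The g-formula forecast for time $2T$ converges to $1-e^{-2\lambda}\approx0.70$. The true effect converges to $(1-e^{-4})/2\approx0.49$.

## 4. Predicting the Impact of a Future Treatment

### 4.1 Causal estimand

The target is the average effect of treating at the future date,
$$\theta=\mathbb E[Y_H(1)-Y_H(0)].$$
Within a stratum, this is the estimand $\mathrm{ATT}_F$ of Forastiere et al. (2024).

### 4.2 Identification under temporal transportability

The following are versions of their first three assumptions.

**Assumption 1** (Ignorability and Treatment Positivity). *For $t\le T$, we have $Y_t=Y_t(Z_t)$, $Y_t(z)\perp Z_t\mid\overline X_t$, and $\eta\le\Pr(Z_t=1\mid\overline X_t)\le1-\eta$, where $\eta\in(0,1/2]$ is fixed.*

**Assumption 2** (Transportability of Outcomes). *For $t\le H$, the mean $\mathbb E[Y_t(z)\mid\overline X_t=x]=g_z(x)$ does not depend on $t$.*

**Assumption 3** (Transportability of Modifiers). *There is a stochastic matrix $P$, supported on admissible transitions, such that $\Pr(\overline X_t=x,\overline X_{t+1}=y)=\mu_t(x)P(x,y)$ for $t<H$.*

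Assumption 3 is equivalent to $X_{A+1}\perp A\mid\overline X_A$ for an independent uniform date $A<H$. Put $\delta=g_1-g_0$.

**Proposition 1** (Identification and Recursive Positivity). *Under Assumptions 1–3, every history $x$ satisfies*
$$\sum_{t\le H}\mu_t(x)\le CTr^\nu\bar\mu(x),\qquad \mu_H(x)\le Cr^{\nu-1}\bar\mu(x).\tag{1}$$
*The effect is identified as $\theta=\mu_0P^H\delta$.*

Thus every history that can occur in the future can occur in the observed window. The failure in Section 3 is one of estimation.

### 4.3 Estimation by calibration

Draw an independent uniform date $A_i\in\{0,\dots,T-1\}$ for each unit. Let $\hat g_z(x)$ be the mean outcome at these dates among units with history $x$ and treatment $z$, or zero if there are none. Put $\hat\delta=\hat g_1-\hat g_0$.

The *transition estimator* counts the number $N_{xy}$ of units that move from $x$ to $y$ at their selected date. With $N_x=\sum_yN_{xy}$, it sets
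$$\hat P(x,y)=\frac{N_{xy}+1}{N_x+m},\qquad\hat\theta_{\rm tr}=\hat\mu_0\hat P^H\hat\delta .$$

The *calibrated estimator* uses $m+1$ equally spaced cross-sections. Let $h$ be the largest integer coprime to $m!$ with $(m+1)h\le T+1$. Write $H=t_0+nh$ with $0\le t_0<h$. Then $h\asymp T$, $n\asymp r$ and $t_0+mh\le T$. Let $\hat W$ minimize
$$\mathcal D(V)=\sum_{j=1}^m\big\|\hat\mu_{t_0}V^j-\hat\mu_{t_0+jh}\big\|$$
over all $m\times m$ stochastic matrices $V$, and set $\hat\theta_{\rm cal}=\hat\mu_{t_0}\hat W^n\hat\delta$.

**Proposition 2** (Risk Bounds). *Under Assumptions 1–3,*
$$\mathbb E(\hat\theta_{\rm cal}-\theta)^2\le C\,\frac{r^{2\nu-1}}N,\qquad\mathbb E(\hat\theta_{\rm tr}-\theta)^2\le C\,\frac{Tr^{\nu}}N .$$
*If $(\overline X_t)$ is also a Markov chain, an estimator based on $h$-step transitions has risk at most $Cr^\nu/N$.*

In the example of Section 3, the calibrated forecast therefore has mean squared error $O(1/N)$, however long the window is.

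*Remark 1 (Treatments that affect the modifiers).* The proof uses only untreated trajectories and, separately, one outcome per unit at a random date. If treatment affects later modifiers, let $X_t$ denote their untreated course. The same bounds then hold in a trial with $N$ never-treated units and $N$ units first randomized at a uniform date.

## 5. Assessing the Limits of Prediction

Let $R=\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta)^2$. The infimum is over all estimators based on the full panel, including randomized ones. The supremum is over all laws satisfying Assumptions 1–3.

### 5.1 Any number of lags

**Proposition 3** (Minimax Risk in Long Panels). *For every $q\ge2$ and $L\ge1$,*
$$R\ge c\min\Big\{1,\ \frac HN,\ \frac{r^{2\nu-1}}N\Big\}.$$
*Consequently, whenever $H\ge\min\{N,r^{2\nu-1}\}$, and in particular whenever $T\ge N$,*
$$R\asymp\min\Big\{1,\ \frac{r^{2\nu-1}}N\Big\}.\tag{2}$$

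In a panel with at least as many dates as units, uniformly consistent forecasting is therefore possible exactly when
$$H=o\big(TN^{1/(2\nu-1)}\big).$$
Under the Markov property, $H=o(TN^{1/\nu})$ suffices. For a binary modifier with one to seven lags, the exponents in (2) are $3,5,7,11,15,27$ and $39$.

The exponent has an informal explanation. A kernel can have at most $\nu$ slow modes at any one frequency. Two kernels with different forecasts can then produce cross-sections that differ by only $r^{-\nu}$ in the observed window. A fraction $1/r$ of units makes a slow move, so changes in the cross-sections are measured with variance $1/(rN)$. Detection requires $N$ of order $r^{2\nu-1}$. Counting transitions would reveal the difference sooner, but without the Markov property a few unsampled units can carry the informative transitions.

### 5.2 One lag

For $L=1$ we have $\nu=m=q$, and the rate can be found for short panels too.

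**Proposition 4** (Minimax Risk with One Lag). *If $L=1$, then for all $N\ge1$, $T\ge q$ and $F\ge1$,*
$$R\asymp\min\Big\{1,\ \frac{Tr^{q}}N,\ \frac{r^{2q-1}}N\Big\}.$$

The transition estimator is rate optimal when $T\le r^{q-1}$, and the calibrated estimator when $T\ge r^{q-1}$.

## 6. Potential Issues Limiting the Results

For $L\ge2$ and $H<\min\{N,r^{2\nu-1}\}$, our bounds need not match, and we leave that regime open. The results concern fixed $q$ and $L$. Their constants grow rapidly with $q^L$, and the calibration problem is not convex.

The least favourable populations contain rare units that move very often. Subject-matter knowledge may exclude them, but that is an assumption beyond temporal transportability.

Finally, Assumption 3 concerns the joint law of all modifiers. Separate invariance of each component, as in Assumption 7 of Forastiere et al. (2024), need not identify their future law. Take binary $U_t,V_t$ whose next values equal one with conditional probabilities $1/2$ and $1/4+\mathbb I(U_t=V_t)/2$, respectively. Conditionally independent draws give $\Pr(V_{T+2}=1)=1/2$. Coupling the two draws maximally at time $T+1$ gives $5/8$, with the same observed data and the same separate conditional laws.

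## 7. Conclusions and Discussion

Temporal transportability and the Markov property lead to the same identifying formula for a future average effect. They lead to different sample size requirements and call for different estimators. Table 1 collects the results.

**Table 1.** Order of the minimax risk, truncated at one.

| Model | Lags | Window | Risk | Estimator |
|---|---|---|---|---|
| Transportability | any | $H\ge\min\{N,r^{2\nu-1}\}$ | $r^{2\nu-1}/N$ | calibrated |
| Transportability | 1 | $T\ge r^{q-1}$ | $r^{2q-1}/N$ | calibrated |
| Transportability | 1 | $T\le r^{q-1}$ | $Tr^q/N$ | transition |
| Markov | any | any | at most $r^\nu/N$ | $h$-step transition |

Studies of a few regions observed daily fall in the first row. An analyst who iterates pooled transition frequencies in such a study relies on more than transportability. A natural next question is how a bound on heterogeneity between units interpolates between the first and last rows.

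# Appendix

## A. Auxiliary Results

We use two published facts.

- The de Bruijn graph has a set of $\nu$ vertices meeting every directed cycle (Mykkeltveit, 1972; Champarnaud et al., 2004). It therefore has at most $\nu$ vertex-disjoint cycles.
- Every eigenvalue $\zeta$ of an $m\times m$ stochastic matrix satisfies $|\operatorname{Im}\zeta|\le(1-\operatorname{Re}\zeta)\cot(\pi/m)$ (Dmitriev and Dynkin, 1946).

For an admissible kernel $P$, let $\psi(x)$ be a most likely successor of $x$. Put
$$\rho=\max_x\{1-P(x,\psi(x))\},\qquad W=P^h,\qquad\sigma=\min\{1,h\rho\}.$$

**Lemma 1** (Determinant Bound). *For complex $z$ with $|z|=s<1$,*
$$|\det(I-zP)|\ge c\,(1-s)^{\nu-1}(1-s+\rho).$$

*Proof.* We have $\log\det(I-zP)=-\sum_{k\ge1}z^k\operatorname{tr}(P^k)/k$. The traces are nonnegative, so $|\det(I-zP)|\ge\det(I-sP)$.

Let $\Psi$ be a random map with independent values $\Psi(x)\sim P(x,\cdot)$. Multilinearity of the determinant in its rows gives
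$$\det(I-sP)=\mathbb E\prod_{\text{cycles }\mathcal C\text{ of }\Psi}(1-s^{|\mathcal C|})\ \ge\ \mathbb E\,(1-s)^{\#\text{cycles}} .$$
There are always at most $\nu$ cycles.

If $\Psi$ is not a bijection, there are at most $\nu-1$. To see this, regard the word $x$ as an arc from $(x_1,\dots,x_{L-1})$ to $(x_2,\dots,x_L)$. The set of all arcs has equal in-degree and out-degree at every vertex. So does the subset of words lying on cycles of $\Psi$. Its complement is nonempty and has the same property, so it contains a closed trail. That trail is a further disjoint cycle of the de Bruijn graph.

It remains to show that $\Psi$ fails to be a bijection with probability at least $c\rho$. Suppose $\rho>0$, and alter $\psi$ at a state attaining $\rho$ by using its second most likely successor. The altered map and $\psi$ each have probability at least $m^{-m}\rho$. They differ at exactly one point, so they cannot both be bijections. ∎

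**Lemma 2** (Extrapolation). *Let $f_j=\xi W^jM$, where $\xi$ is any row vector and $M$ is any matrix with $m$ rows. For every integer $k\ge1$,*
$$\sum_{j<k}\|f_j\|\le\frac{Ck^\nu}{1+k\sigma}\sum_{j<m}\|f_j\| .$$

*Proof.* **Step 1. Locating the eigenvalues.** Let $\Omega$ be the set of $m!$-th roots of unity. We claim that each eigenvalue $\lambda$ of $P$ can be assigned an $\omega\in\Omega$ with
$$|\lambda-\omega|\le C(1-|\lambda|).\tag{3}$$
Suppose that $\lambda$ lies in a small fixed neighbourhood of some $\omega$, and put $\zeta=\lambda^{m!}$. The Dmitriev–Dynkin inequality for $P^{m!}$ gives
$$1-|\zeta|^2=2(1-\operatorname{Re}\zeta)-|1-\zeta|^2\ge c|1-\zeta|\ge c|\lambda-\omega|,$$
which implies (3). The eigenvalues of all $m\times m$ stochastic matrices form a compact set. By the Perron–Frobenius theorem, it meets the unit circle only within $\Omega$. Outside these neighbourhoods we thus have $1-|\lambda|\ge c$, and (3) is trivial.

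**Step 2. Counting slow modes.** Fix $\omega$. List the values $1-|\lambda|$ of the eigenvalues assigned to it, with multiplicity, as $\alpha_1\le\alpha_2\le\cdots$, and continue the list with ones. Lemma 1 at $z=(1-y)\bar\omega$, together with (3), gives
$$y^{\nu-1}(y+\rho)\le C\prod_{j\le\nu+1}(\alpha_j+y),\qquad0<y\le1 .$$
Take $y=\alpha_{\nu+1}$ and then $y=\alpha_\nu$, letting $y\downarrow0$ if the value is zero. This yields
$$\alpha_{\nu+1}\ge c,\qquad\alpha_\nu\ge c\rho.\tag{4}$$

**Step 3. Passing to $W$.** By (3),
$$|\lambda^h-\omega^h|\le|\lambda-\omega|\sum_{j<h}|\lambda|^j\le C(1-|\lambda|^h).$$
For $|z|<1$ we also have $|1-\lambda^hz|\ge1-|\lambda|^h$. Together these give
$$|1-\lambda^hz|\ge c\big(|1-\omega^hz|+\min\{1,h(1-|\lambda|)\}\big).$$
Since $h$ is coprime to $m!$, the map $\omega\mapsto\omega^h$ permutes $\Omega$. Hence $|1-\omega^hz|\ge c$ for all but at most one $\omega$. Writing $d(z)$ for the distance from $z$ to $\Omega$, we obtain from (4) that
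$$|\det(I-zW)|\ge c\,d(z)^{\nu-1}\{d(z)+\sigma\}.$$

**Step 4. Extracting coefficients.** Write $1/\det(I-zW)=\sum_j\beta_jz^j$. On the circle $|z|=1-1/(2k)$, the distance $d(z)$ is at least a constant times the sum of $1/k$ and the angular distance to $\Omega$. As $\nu\ge2$, the integral of $d^{2-2\nu}$ over this circle is at most $Ck^{2\nu-3}$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\Big(\sum_{j<k}|\beta_j|\Big)^2\le Ck\cdot k^{2\nu-3}(1/k+\sigma)^{-2}=\frac{Ck^{2\nu}}{(1+k\sigma)^2}.$$
Finally, $\det(I-zW)\sum_jf_jz^j=\xi\operatorname{adj}(I-zW)M$ is a polynomial of degree less than $m$. Its coefficients are bounded linear combinations of $f_0,\dots,f_{m-1}$. Multiplying it by $\sum_j\beta_jz^j$ proves the lemma. ∎

The last lemma splits a population into a Markov majority and a small group of frequent movers.

**Lemma 3** (Hiding Transitions). *Fix a law $\mu$, a function $\delta:\mathcal X\to\{0,1\}$ and admissible kernels $P_u$ for $u\in[1,2]$. Put $\mu_{u,t}=\mu P_u^t$ and $J_{u,t}(x,y)=\mu_{u,t}(x)P_u(x,y)$. Let $0<\gamma\le C$, and let $0<\phi<\mu_{u,t}(x)$ for all $u$, $x$ and $t\le T$. Suppose that there are matrices $0\le K_{u,t}\le J_{u,t}$ for $t<T$, that all these objects are smooth in $u$, and that:*

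1. *every row and column of $K_{u,t}$ sums to $\phi$, and $|\partial_uK_{u,t}|\le CK_{u,t}$ entrywise;*
2. *the kernels $B_{u,t}(x,y)=(J_{u,t}-K_{u,t})(x,y)/\{\mu_{u,t}(x)-\phi\}$ satisfy $B_{u,t}(x,x^+)\ge1/2$, and their other entries satisfy $B_{u,t}\le C/H$ and $|\partial_uB_{u,t}|\le C\gamma B_{u,t}$;*
3. *$|\mu_{2,H}\delta-\mu_{1,H}\delta|\ge c$.*

*Then $R\ge c\min\{1,1/(N\beta)\}$, where $\beta=\phi+\gamma^2/r$.*

*Proof.* **Step 1. Choosing two kernels.** Divide $[1,2]$ into $k$ equal intervals, with $k$ chosen in Step 4. By condition 3, some interval $[u,u']$ has $|\mu_{u',H}\delta-\mu_{u,H}\delta|\ge c/k$.

**Step 2. The majority.** Consider the chain of the flow $(J_{u,t}-K_{u,t})/(1-m\phi)$. It has kernels $B_{u,t}$, and its initial law does not depend on $u$. By condition 2, corresponding rows of $B_{u',t}$ and $B_{u,t}$ have $\chi^2$ divergence at most $C\gamma^2/(k^2H)$. By the chain rule, the two path laws have Kullback–Leibler divergence at most $C\gamma^2/(k^2r)$.

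**Step 3. The frequent movers.** Condition 1 gives $|K_{u',t}-K_{u,t}|\le\kappa K_{u,t}$ with $\kappa=C/k$, and $\kappa\le1$ for large $k$. Thus
$$\frac{K_{u,t}\pm(K_{u',t}-K_{u,t})/\kappa}{m\phi}$$
are two flows. Mixing their chains with weights $(\frac12,\frac12)$ gives pair laws $K_{u,t}/(m\phi)$. Mixing them with weights $(\frac{1+\kappa}2,\frac{1-\kappa}2)$ gives pair laws $K_{u',t}/(m\phi)$. The divergence of the second mixture from the first is at most $\kappa^2$, whatever the value of $T$.

**Step 4. Testing.** Combine the majority and the movers with weights $1-m\phi$ and $m\phi$. After time $T$, continue as a Markov chain with kernel $P_u$ or $P_{u'}$. The resulting pair laws are $J_{u,t}$ or $J_{u',t}$, so Assumption 3 holds. Set $Y_t(1)=\delta(\overline X_t)$ and $Y_t(0)=0$, and assign treatments by independent fair coins. Then Assumptions 1 and 2 hold.

By convexity, the divergence between the two samples is at most $CN\beta/k^2$. It is at most $1/2$ for $k=\lceil C'(1+\sqrt{N\beta})\rceil$ with $C'$ large. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives $R\ge c/k^2$. ∎

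## B. Proofs

### B.1 Proof of Proposition 1

Summing Assumption 3 over $x$ gives $\mu_t=\mu_0P^t$. Apply Lemma 2 with $\xi=\mu_s$, $M=e_x$ and $k=n+1$, and sum over $0\le s<h$. Since $(n+1)h>H$ and $mh\le T$, this gives the first bound in (1).

For the second bound we adapt Lemma 2.1 of Norris et al. (2017). Let $\tau_w$ be the hitting time of $w$ for an auxiliary Markov chain with initial law $\mu_0$ and kernel $P$. Since $\mu_s(w)\le\Pr(\tau_w\le s)$,
$$\begin{aligned}(H+1)\mu_H(x)&=\sum_w\sum_{s\le H}\mu_s(w)P^{H-s}(w,x)\\&\le\sum_w\sum_{j+k\le H}\Pr(\tau_w=j)P^k(w,x)\le m\sum_{t\le H}\mu_t(x).\end{aligned}$$
The second bound now follows from the first.

By (1), only histories with $\bar\mu(x)>0$ enter $\theta=\mu_0P^H\delta$. For these, the observed law determines $P(x,\cdot)$ and, by Assumptions 1 and 2, also $\delta(x)$. ∎

### B.2 Proof of Proposition 2

We repeatedly use the bound $\mathbb E[1/(S+1)]\le1/\{(k+1)p\}$ for $S\sim\mathrm{Bin}(k,p)$.

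**Step 1. The outcome regression.** The number $S$ of observations entering $\hat g_z(x)$ is binomial, with success probability at least $\eta\bar\mu(x)$. Given $S$, the mean squared error is at most $2/(S+1)$. By Jensen's inequality and (1),
$$\mathbb E\{\mu_H(\hat\delta-\delta)\}^2\le C\sum_{x:\bar\mu(x)>0}\frac{\mu_H(x)}{N\bar\mu(x)}\le\frac{Cr^{\nu-1}}N .$$
Also $|\hat\delta|\le1$ and $\mathbb E\|\hat\mu_t-\mu_t\|^2\le m/N$, and stochastic matrices contract $\|\cdot\|$. It therefore remains to bound the error caused by estimating the kernel.

**Step 2. The calibration residual.** The vector $\hat\mu_{t_0}W^j-\hat\mu_{t_0+jh}$ is the average of $N$ independent copies of
$$\Xi=W^j(\overline X_{t_0},\cdot)-e_{\overline X_{t_0+jh}}^\top .$$
It has mean zero because $\mu_{t_0}W^j=\mu_{t_0+jh}$.

By Assumption 3 and a union bound, $\overline X_{t_0+jh}=\psi^{jh}(\overline X_{t_0})$ except with probability at most $jh\rho$. Likewise $W^j(x,\psi^{jh}(x))\ge1-jh\rho$ for every $x$. Hence $\mathbb E\|\Xi\|\le4jh\rho$. Since $\|\Xi\|\le2$,
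$$\mathbb E\,\mathcal D(W)^2\le C\sigma/N.\tag{5}$$

**Step 3. Propagating the residual.** Put $\Delta_j=\hat\mu_{t_0}(W^j-\hat W^j)$. By the choice of $\hat W$, we have $\|\Delta_j\|\le2\mathcal D(W)$ for $j\le m$. Define
$$f_j=\hat\mu_{t_0}W^j(W-\hat W)=\Delta_{j+1}-\Delta_j\hat W .$$
Then $\|f_j\|\le4\mathcal D(W)$ for $j<m$, and $\|\Delta_n\|\le\sum_{j<n}\|f_j\|$. Lemma 2 and (5) give
$$\mathbb E\|\Delta_n\|^2\le\frac{Cn^{2\nu}\sigma}{N(1+n\sigma)^2}\le\frac{Cn^{2\nu-1}}N .$$
This proves the bound for $\hat\theta_{\rm cal}$.

**Step 4. The transition estimator.** The selected pairs are independent, with law $\bar\mu(x)P(x,y)$. By Jensen's inequality,
$$\mathbb E\big[\mathrm{KL}\{P(x,\cdot)\,\|\,\hat P(x,\cdot)\}\mid N_x\big]\le\log\sum_yP(x,y)^2\,\mathbb E\Big[\frac1{\hat P(x,y)}\Bigm|N_x\Big]\le\log\frac{N_x+m}{N_x+1}.$$
The unconditional mean is thus at most $m/\{N\bar\mu(x)\}$. Apply Pinsker's inequality and the chain rule to auxiliary Markov chains with kernels $P$ and $\hat P$. With (1), this gives
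$$\mathbb E\|\mu_0P^H-\mu_0\hat P^H\|^2\le\frac{2m}N\sum_{x:\bar\mu(x)>0}\frac{\sum_{t<H}\mu_t(x)}{\bar\mu(x)}\le\frac{CTr^\nu}N .$$

**Step 5. The Markov case.** Now $W$ is the conditional law of $\overline X_{t+h}$ given $\overline X_t$. For each unit, select one $h$-step transition starting at $t_0+jh$, with $j$ uniform on $\{0,\dots,m-1\}$. Form the add-one estimate of $W$ and iterate it $n$ times from $\hat\mu_{t_0}$. The argument of Step 4 bounds the kernel error by
$$\frac CN\sum_x\frac{\sum_{j<n}\mu_{t_0+jh}(x)}{\sum_{j<m}\mu_{t_0+jh}(x)},$$
with $0/0=0$. By Lemma 2 this is at most $Cr^\nu/N$. ∎

### B.3 Proof of Proposition 3

We always have $R\ge c/N$. To see this, let $Y_t(1)$ be a Bernoulli variable with unknown mean that is constant within each unit. We may therefore assume that $r$, and hence $H$, exceeds any fixed constant.

**Step 1. Joining the necklaces.** Call two necklaces adjacent if they contain words that differ only in the oldest symbol. This graph is connected, because any symbol can be rotated to the oldest position. Choose a spanning tree, and represent its edges by such pairs of words $(a_k,b_k)$, $k=1,\dots,\nu-1$. Put $d_k=e_{a_k}-e_{b_k}$ and $(a,b)=(a_1,b_1)$.

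Let $\Phi$ be the permutation matrix of $x\mapsto x^+$. Then $\Pi=L^{-1}\sum_{j<L}\Phi^j$ is the orthogonal projection onto the $\nu$-dimensional space $\mathcal V$ of functions constant on necklaces. For positive weights $w_k$, put
$$Q=-\sum_kw_kd_kd_k^\top,\qquad\bar Q=\Pi Q\Pi .$$
On $\mathcal V$, the matrix $\bar Q$ is symmetric and its kernel consists of the constants.

**Step 2. Choosing the weights.** We choose the weights so that every eigenvector $f$ of $\bar Q$ with nonzero eigenvalue has $f(a)\ne f(b)$. This property forces those eigenvalues to be simple.

Build the tree from edge 1, one leaf at a time. The property holds for the single edge. When a leaf is attached with a sufficiently small weight, it persists for the old nonzero eigenvalues by continuity.

There is one new eigenvalue $-\lambda<0$. As the weight tends to zero, its unit eigenvector $f$ converges, up to sign, to a vector that is orthogonal to the constants and constant on the old tree. That constant is nonzero. Let $S$ be the set of words on the side of edge 1 that does not contain the new leaf. Summing the eigenvector equation over $S$ gives
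$$w_1|f(a)-f(b)|=\lambda\Big|\sum_{x\in S}f(x)\Big|,$$
which is nonzero for a small weight. This completes the induction.

**Step 3. Choosing the initial law.** Put $v=\alpha e_a-e_b$. Seek a row vector $\mu=\mu\Pi$ with
$$\mu\mathbf 1=1,\qquad\mu\bar Q^jv=0\quad(0\le j\le\nu-2).\tag{6}$$
At $\alpha=1$, Step 2 and the Vandermonde determinant show that $\mathbf 1,\Pi v,\dots,\bar Q^{\nu-2}\Pi v$ form a basis of $\mathcal V$. The system is then nonsingular, and its solution is the uniform law.

Fix $\alpha\ne1$ close to one. The solution $\mu$ remains strictly positive. Moreover, $\Pi v$ now has a nonzero component along all $\nu$ eigenvectors, so the vectors $\bar Q^j\Pi v$, $j<\nu$, span $\mathcal V$. Hence $\mu\bar Q^{\nu-1}v\ne0$.

**Step 4. Separating the forecasts.** The matrix $G_u=Q-uvd_1^\top$ is a Markov generator. Put $\bar G_u=\Pi G_u\Pi$. By (6),
$$\mu\bar G_u^j=\mu\bar Q^j\quad(j<\nu),\qquad\mu\bar G_u^\nu=\mu\bar Q^\nu-u(\mu\bar Q^{\nu-1}v)\,d_1^\top\Pi.\tag{7}$$
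Let $\delta(x)$ indicate that the newest symbol of $x$ equals the oldest symbol of $a$. Then $d_1^\top\Pi\delta=1/L$. By (7), the analytic functions $s\mapsto\mu e^{s\bar G_u}\delta$ are different for $u=1$ and $u=2$. Fix $s_0\in(0,1]$ at which they differ, and define the admissible kernels
$$P_u=(I+\varepsilon G_u)\Phi,\qquad\varepsilon=s_0/H .$$

For bounded $\xi=\xi\Pi$, expanding the product gives
$$\xi P_u^L=\xi+L\varepsilon\,\xi\bar G_u+O(\varepsilon^2)=\xi e^{L\varepsilon\bar G_u}+O(\varepsilon^2).$$
Telescoping over blocks of length $L$, we obtain
$$\mu_{u,t}=\mu e^{t\varepsilon\bar G_u}+O(1/H),\qquad t\le H.\tag{8}$$
Condition 3 of Lemma 3 follows.

**Step 5. Near agreement in the observed window.** Put $\gamma=r^{1-\nu}+1/H$. By (6)–(8), $|\mu_{u,t}v|\le C\gamma$ for $t\le T$. Next,
$$\partial_u\mu_{u,t}=-\varepsilon\sum_{s<t}(\mu_{u,s}v)\,d_1^\top\Phi P_u^{t-1-s},$$
so $\|\partial_u\mu_{u,t}\|\le C\gamma$. Also $\mu_{u,t}(x)\ge c$, because $\mu_{u,t+1}(x^+)\ge(1-C/H)\mu_{u,t}(x)$.

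**Step 6. Applying Lemma 3.** Set $\phi=4\varepsilon$ and
$$K_{u,t}=\big\{\phi I-\varepsilon u\,\mu_{u,t}(b)\,d_1d_1^\top\big\}\Phi .$$
Its rows and columns sum to $\phi$. Its nonzero entries are positive of order $\varepsilon$ and have derivatives $O(\varepsilon)$. Thus condition 1 holds.

The rotation entries of $J_{u,t}-K_{u,t}$ are $\mu_{u,t}(x)-O(\varepsilon)$. Its other nonzero entries are at the pairs $(x,y)=(a_k,b_k^+)$ and $(b_k,a_k^+)$. They equal $\varepsilon w_k\mu_{u,t}(x)$, except that the entry at $(a,b^+)$ is
$$\varepsilon\{w_1\mu_{u,t}(a)+u\,\mu_{u,t}v\}.$$
By Step 5, for large $r$ these entries are positive of order $\varepsilon$, with derivatives $O(\varepsilon\gamma)$. The denominators $\mu_{u,t}(x)-\phi$ are bounded below, with derivatives $O(\gamma)$. Thus condition 2 holds.

Here $\beta\le C(1/H+r^{1-2\nu})$, so Lemma 3 gives the lower bound. Proposition 2 and the trivial bound $R\le1$ then give (2). ∎

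### B.4 Proof of Proposition 4

The upper bound follows from Proposition 2. For the lower bound we may again assume that $r$ is large. The states are $1,\dots,q$, and $x^+=x$.

**Step 1. A progressive modifier.** Let $\mu(j)\propto r^{1-j}$, $\delta=e_1$ and
$$G_u=\sum_{j<q}e_j(e_{j+1}-e_j)^\top+e_q\{ue_1+(3-u)e_2-3e_q\}^\top .$$
The $q$-th derivative of $s\mapsto e_1^\top e^{sG_u}\delta$ at zero equals $u$ plus a constant. Fix $s_0\in(0,1]$ at which the functions for $u=1$ and $u=2$ differ. Put $\varepsilon=s_0/H$ and $P_u=I+\varepsilon G_u$. Then $\mu_{u,H}=e_1^\top e^{s_0G_u}+O(1/r)$, so condition 3 of Lemma 3 holds.

**Step 2. Occupation probabilities.** For $t\le T$ we have $\mu_{u,t}(j)\asymp r^{1-j}$. The lower bound holds because each state retains at least a fraction $(1-3\varepsilon)^T$ of its initial mass. For the upper bound, state 2 gains at most $3\varepsilon T$. Each state $j\ge3$ gains at most $\varepsilon T\max_{t\le T}\mu_{u,t}(j-1)$, and induction applies.

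In particular, $(e_1+e_2)^\top\le Cr\,\mu_{u,s+1}$ entrywise for $s<T$. Since
$$\partial_u\mu_{u,t}=\varepsilon\sum_{s<t}\mu_{u,s}(q)\,(e_1-e_2)^\top P_u^{t-1-s},$$
it follows that
$$|\partial_u\mu_{u,t}(j)|\le C\gamma\,\mu_{u,t}(j),\qquad\gamma=r^{1-q}.\tag{9}$$

**Step 3. Applying Lemma 3.** We assign every departure from state $q$ to the frequent movers. With $\ell=\varepsilon\mu_{u,t}(q)$, put
$$K_{u,t}(1,2)=K_{u,t}(q,1)=u\ell .$$
If $q\ge3$, also put $K_{u,t}(q,2)=(3-u)\ell$ and $K_{u,t}(j,j+1)=3\ell$ for $2\le j<q$. All other off-diagonal entries are zero.

Inflow equals outflow at every state. We can therefore fill the diagonal so that all rows and columns sum to $\phi=C_1r^{1-q}/H$, where $C_1$ is large enough that $\phi\ge6\ell$ for all $u$ and $t<T$. Condition 1 follows from (9).

The only nonzero off-diagonal entries of $B_{u,t}$ are
$$B_{u,t}(j,j+1)=\varepsilon\,\frac{\mu_{u,t}(j)-k_j\mu_{u,t}(q)}{\mu_{u,t}(j)-\phi},\qquad j<q,$$
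where $k_1=u$ and $k_j=3$ otherwise. By Step 2, $\mu_{u,t}(q)/\mu_{u,t}(j)\le C/r$ for $j<q$, and $\phi/\mu_{u,t}(j)\le C/H$ for all $j$. So these entries are positive of order $\varepsilon$, and the diagonal entries are at least $1/2$. Their logarithmic derivatives are $O(\gamma)$, by (9) and the bound $\mu_{u,t}(q)/\mu_{u,t}(1)\le C\gamma$. Thus condition 2 holds.

Here $\beta\le C\{1/(Tr^q)+r^{1-2q}\}$, and Lemma 3 completes the proof. ∎
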